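\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\good}{\mathcal{E}}
\newcommand{\bmu}{{\bm{\mu}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\sana}{{\delta^{\mathrm{SANA}}}}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\title{Second-Order Minimax and Bayes Optimal\\ Adaptive Experiments for Treatment Choice}
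\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the choice between two treatments after an adaptive experiment on $T$ subjects whose outcomes follow one-parameter exponential families. The Neyman allocation is known to attain the leading terms of the minimax and Bayes regrets. For smooth priors, we show that the smallest Bayes regret over all adaptive experiments is $C_1T^{-1}-C_2T^{-5/3}+o(T^{-5/3})$, and we determine $C_2$ exactly. The second term comes from the skewness of the outcomes and is nonzero for Bernoulli and Poisson outcomes. The Neyman allocation misses it, even with known variances, and therefore wastes at least a constant times $T^{1/3}$ subjects. We construct one experiment that attains both terms without knowing the prior. Its worst-case regret also has the minimax leading term, and is within $T^{-3/2}$ of the minimax value, up to logarithms, when the least favorable mean is interior. The proofs combine Lindeberg's method with a bounded-velocity tracking problem for Brownian motion.
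\end{abstract}

\section{Introduction}
An experimenter who must recommend one of two treatments can use early outcomes to decide how later subjects are treated. This is treatment choice \citep{Manski} with an adaptive design, also known as fixed-budget best-arm identification. \citet{Kato} studies it for exponential families. The main conclusion there is that a two-stage Neyman allocation (TSNA), which samples each treatment in proportion to its estimated standard deviation, is minimax and Bayes optimal to first order.

First-order optimality cannot detect a loss of $o(T)$ subjects. This study determines the next term of the Bayes regret and finds that the Neyman allocation is not optimal at that order. Section~\ref{sec:design} defines an experiment that is, the skewness-adjusted Neyman allocation (SANA). Section~\ref{sec:model} specifies the model, and Sections~\ref{sec:lower} and~\ref{sec:upper} give the lower and upper bounds. All proofs are in the appendices.

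\subsection{Setup}
Treatment $d\in\{1,0\}$ yields outcomes from a known exponential family, with unknown mean $\mu_d$ and standard deviation $\sigma_d(\mu_d)$. The means lie in a compact interval $\M$ with nonempty interior. We write $\bmu=(\mu_1,\mu_0)$.

\paragraph{Adaptive experiment.}
In round $t=1,\dots,T$ of the allocation phase, the experimenter assigns treatment $D_t$ and observes a fresh outcome $Y_t$ from it. In the choice phase, the experimenter recommends $\widehat d\in\{1,0\}$. Let $\F_t$ be generated by the first $t$ rounds and an independent random seed. An experiment $\delta$ is any rule for which $D_t$ is $\F_{t-1}$-measurable and $\widehat d$ is $\F_T$-measurable. It may depend on $T$ and, in the lower bounds, on the prior.

\paragraph{Regret.}
The regret at $\bmu$ and the average regret under a prior $H$ on $\M^2$ are
\[
\Reg^\delta_\bmu=\max\{\mu_1,\mu_0\}-\E_\bmu[\mu_{\widehat d}],\qquad
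\Reg^\delta_H=\int\Reg^\delta_\bmu\dd H(\bmu).
\]

\paragraph{Notation.}
After $t$ rounds, $N_{d,t}$ is the number of subjects given treatment $d$, $\widehat\Delta_t$ is the sample mean of treatment $1$ minus that of treatment $0$, and $\overline Y_t$ is the mean of all outcomes. Define the following functions of a scalar $\mu$:
\[
S=\sigma_1+\sigma_0,\qquad w=\sigma_1/S,\qquad v=w(1-w),\qquad \beta=vS'/3 .
\]
Put $\overline S=\max_\M S$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The maximum $c_*=\max_{s>0}s\Phi(-s)\approx0.170$ is attained at $s_*\approx0.752$. The symbol $\tO$ hides powers of $\log T$.

\subsection{Contributions}
Let $H$ have a smooth density $h$, as in Assumption~\ref{asm:prior}. With $W$ a standard Brownian motion, define
\begin{gather}
\kappa=\int_0^\infty\E\sup_{\tau'\ge\tau}\Big\{W(1/\tau)-W(1/\tau')-\frac{\tau'-\tau}{2}\Big\}\dd\tau\ \in(0,3),\label{eq:kappa}\\
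C_1=\frac12\int_\M S^2\,h(\mu,\mu)\dd\mu,\qquad
C_2=\frac\kappa2\int_\M(\sigma_1\sigma_0)^{1/3}\Big|\frac{SS'}{3}\Big|^{4/3}h(\mu,\mu)\dd\mu .\nonumber
\end{gather}
We prove that the single experiment $\sana$ satisfies
\begin{align*}
\text{(Minimax optimality)}\quad
&\sup_\bmu\Reg^\sana_\bmu=\frac{c_*\overline S}{\sqrt T}+\tO(T^{-3/2}),\\
\text{(Bayes optimality)}\quad
&\Reg^\sana_H=\frac{C_1}{T}-\frac{C_2}{T^{5/3}}+o(T^{-5/3}),
\end{align*}
and that the infima over all experiments have the same expansions. The first line assumes that $S$ has a maximizer in the interior of $\M$. Otherwise we obtain the remainder $O(1/T)$. We also prove that TSNA, the Neyman allocation with known variances, and all experiments whose last batch is much longer than $T^{2/3}$ gain no part of the term $C_2T^{-5/3}$.

The constant $C_1$ is the Bayes constant of \citet{Kato}. The minimax constant stated there, $(\max\sigma_1+\max\sigma_0)\Phi(-1)$, needs two corrections. The function $s\Phi(-s)$ is maximized at $s_*$ and not at $1$, and both standard deviations must be evaluated at a common mean.

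\section{Literature review}

\paragraph{First-order regret analysis.}
The constant $c_*$ is the minimax regret of the Gaussian treatment choice problem \citep{HP}. \citet{Adusumilli} proves that the Neyman allocation is locally asymptotically minimax among adaptive experiments. For Bernoulli outcomes, \citet{Komiyama} obtain the Bayes upper bound with constant $C_1$ and a lower bound within a factor $4.8$. \citet{Kato}, the closest work, treats both criteria in exponential families. Like \citet{Adusumilli} and \citet{Kato}, we use alternatives that move the two means in opposite directions, in proportion to their standard deviations. We know of no earlier second-order expansion of the optimal regret in this model.

\paragraph{The value of adaptivity with two treatments.}
For Bernoulli outcomes, \citet{Wang} show that no algorithm dominates uniform sampling in error exponent. Their result concerns fixed gaps, whereas our gain arises at gaps of order $T^{-1/2}$. Adaptive curtailment of equal allocation shortens an experiment on average without changing its accuracy \citep{KJ,HS}. Here the budget is fixed and the accuracy improves.

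\paragraph{Higher-order methods.}
Comparing first-order equivalent procedures by the extra observations that they need is due to \citet{HL}. \citet{PY} give Edgeworth expansions for batched bandits. In channel coding, \citet{Wagner} use feedback to switch between inputs whose information densities have equal means and different variances. Our experiment does something similar one moment higher. Our density estimates follow the Lindeberg-type arguments of \citet{Bolthausen}. The limiting control problem is of a classical kind, for which bang-bang optimality goes back to \citet{Benes} and \citet{IW}.

\section{Skewness-adjusted Neyman allocation}\label{sec:design}
Fix a compact interval $\M'$ of admissible means that contains $\M$ in its interior, and $r>0$ with $r/2<\min_{\M'}\min\{w,1-w\}$. The experiment $\sana$ is defined for all large $T$. It uses the variance functions of the two families, which TSNA does not need. It does not use the prior.

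\subsection{Treatment allocation phase: the three-stage rule}
\textbf{First stage.} Assign each treatment $m=\lfloor rT/2\rfloor$ times. Let $\widetilde\mu$ be the projection of $\overline Y_{2m}$ onto $\M'$, and put
\[
\widehat w=w(\widetilde\mu),\qquad
\widehat\beta=\beta(\widetilde\mu)\,\one\big\{S(\widetilde\mu)\le(1-T^{-1/8})\overline S\big\}.
\]
The indicator turns the adjustment off near the least favorable means.

\textbf{Second stage.} Let $t_0=T-\lceil T^{2/3}\log T\rceil$. Assign treatments up to round $t_0$, in a fixed order, so that $N_{1,t_0}=\lfloor\widehat wT-(T-t_0)/2\rfloor$.

\textbf{Third stage.} For $t=t_0,\dots,T-1$, set $D_{t+1}=1$ if and only if
\begin{equation}\label{eq:rule}
N_{1,t}+\frac{T-t}{2}<\widehat wT-\frac{\widehat\beta\,T^2\,\widehat\Delta_t}{S(\widetilde\mu)\,(T-t+1)} .
\end{equation}

\subsection{Treatment choice phase}
Draw an independent $\zeta\sim N(0,1)$, and recommend treatment $1$ if and only if
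\[
\widehat\Delta_T+\frac{\chi(\widetilde\mu)+\zeta\log T}{T}>0,\qquad\text{where}\quad
\chi=S^2w'+\frac{1+2s_*^2}{3}\,(\sigma_1\sigma_1'-\sigma_0\sigma_0').
\]
The term $\chi$ balances the two kinds of error and vanishes when the two families coincide. The perturbation $\zeta$ removes lattice effects. Both are used only for the worst-case bound.

\section{Outcome models}\label{sec:model}
\begin{definition}[Outcome model]
For each $d$, the outcome has density $\exp\{\theta y-\psi_d(\theta)\}$ with respect to a nondegenerate measure, where $\theta$ ranges over an open interval. The interval $\M'$ lies in the range of $\psi_d'$. We write $\theta_d=(\psi_d')^{-1}$ and $\sigma_d^2(\mu)=\psi_d''(\theta_d(\mu))$.
\end{definition}
This is the model of \citet{Kato} without the sub-Gaussian condition. It includes Bernoulli, Poisson and exponential outcomes, and Gaussian outcomes with known variances.

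The skewness of treatment $d$ is $\psi_d'''/\sigma_d^3=2\sigma_d'$. Treatment $0$ enters a comparison with a minus sign, so we put
\[
g_1=2\sigma_1',\qquad g_0=-2\sigma_0',\qquad \overline g=wg_1+(1-w)g_0 .
\]
Then $g_1-g_0=2S'$ and $\chi=S^2w'+S\overline g(1+2s_*^2)/6$.

Near the diagonal we use coordinates $(\mu,u)$, in which $\bmu(\mu,u)$ has natural parameters
\[
\theta_1(\mu)+u/\sigma_1(\mu)\qquad\text{and}\qquad\theta_0(\mu)-u/\sigma_0(\mu).
\]
For small $|u|$, this is a smooth chart of a neighborhood of the diagonal of $\M^2$, with absolute Jacobian $S(\mu)$ at $u=0$. The point $\mu$ lies between $\mu_1$ and $\mu_0$, and
\begin{equation}\label{eq:chart}
\mu_1-\mu_0=Su\{1+\overline gu/2+O(u^2)\},\qquad
\sigma_d^2(\mu_d)=\sigma_d^2(\mu)\{1+g_du+O(u^2)\}.
\end{equation}

\section{Lower bounds}\label{sec:lower}

\subsection{Minimax lower bound}
\begin{theorem}[Minimax lower bound]\label{thm:mlow}
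We have
\[
\inf_\delta\sup_{\bmu\in\M^2}\Reg^\delta_\bmu\ge\frac{c_*\overline S}{\sqrt T}-O(T^{-1}).
\]
If $S$ attains $\overline S$ in the interior of $\M$, the remainder can be replaced by $\tO(T^{-3/2})$.
\end{theorem}

\subsection{Bayes lower bound}
\begin{assumption}[Smooth prior]\label{asm:prior}
The prior $H$ has a density $h$ on $\M^2$ whose extension by zero is twice continuously differentiable in a neighborhood of the diagonal of $\mathbb R^2$.
\end{assumption}
In particular, $h$ vanishes at the two ends of the diagonal of $\M^2$. It may have other zeros, and the two means may be dependent.

\begin{theorem}[Bayes lower bound]\label{thm:blow}
Under Assumption~\ref{asm:prior},
\[
\inf_\delta\Reg^\delta_H\ge\frac{C_1}{T}-\frac{C_2}{T^{5/3}}-o(T^{-5/3}).
\]
\end{theorem}

A stronger bound holds for experiments that settle their final allocation too soon.

\begin{definition}[Early commitment]
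A sequence of experiments commits early if, for every $\mu\in\M$ and $L>0$, there are $\F_{T-\lceil LT^{2/3}\rceil}$-measurable variables $\widetilde N_T$ such that
\[
\PP_{(\mu,\mu)}\big(|N_{1,T}-\widetilde N_T|>\eps T^{2/3}\big)=o(T^{-1/6})\quad\text{for every }\eps>0 .
\]
\end{definition}
This holds whenever the length of the last batch divided by $T^{2/3}$ diverges, so it holds for TSNA and for nonadaptive experiments. By Chebyshev's inequality, it also holds for any sequential rule with $\E_{(\mu,\mu)}(N_{1,T}-w(\mu)T)^2=\tO(T)$. The choice rule is unrestricted.

\begin{theorem}[Bayes lower bound under early commitment]\label{thm:early}
Under Assumption~\ref{asm:prior}, every sequence of experiments that commits early satisfies $\Reg^\delta_H\ge C_1/T-o(T^{-5/3})$.
\end{theorem}

\subsection{Approach to the proof}
Consider testing $\bmu(\mu,u)$ against $\bmu(\mu,-u)$. The score is a martingale whose increments have variance one under either treatment. The experimenter controls their third moment, which is $g_1$ or $g_0$. Proposition~\ref{prop:two} splits the testing error into a Gaussian term, a gain from this control, and a penalty for not knowing $\mu$.

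The following heuristic explains the exponent. Steering the skewness during the last $k$ rounds is worth about $\sqrt k$ observations. It moves the allocation about $k$ subjects away from the Neyman count, which costs about $k^2/T$ observations. The best choice is $k\asymp T^{2/3}$, with a net gain of order $T^{1/3}$. Appendix~\ref{app:bayes} makes this precise for arbitrary experiments and solves the control problem that arises on this scale.

\section{Upper bounds and asymptotic optimality}\label{sec:upper}

\subsection{The worst-case upper bound and minimax optimality}
\begin{theorem}[Worst-case upper bound]\label{thm:mup}
We have
\[
\sup_{\bmu\in\M^2}\Reg^\sana_\bmu\le\frac{c_*\overline S}{\sqrt T}+\tO(T^{-3/2}).
\]
\end{theorem}
Theorems~\ref{thm:mlow} and~\ref{thm:mup} give the following.
\begin{corollary}[Higher-order minimax optimality]
The worst-case regret of $\sana$ exceeds the minimax regret by $O(1/T)$. If $S$ has an interior maximizer, the excess is $\tO(T^{-3/2})$.
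\end{corollary}

\subsection{The average upper bound and Bayes optimality}
\begin{theorem}[Average upper bound]\label{thm:bup}
Under Assumption~\ref{asm:prior},
\[
\Reg^\sana_H\le\frac{C_1}{T}-\frac{C_2}{T^{5/3}}+o(T^{-5/3}).
\]
\end{theorem}
Theorems~\ref{thm:blow}, \ref{thm:early} and~\ref{thm:bup} give the following.
\begin{corollary}[Second-order Bayes optimality]
Under Assumption~\ref{asm:prior}, both $\Reg^\sana_H$ and $\inf_\delta\Reg^\delta_H$ equal $C_1T^{-1}-C_2T^{-5/3}+o(T^{-5/3})$. If $C_2>0$, an experiment that commits early needs at least $T+(C_2/C_1-o(1))T^{1/3}$ subjects to match the average regret of $\sana$ with $T$ subjects.
\end{corollary}

\begin{remark}
If $h$ is only continuous on $\M^2$, then $\sana$ remains first-order Bayes optimal. The upper bound $C_1/T+o(1/T)$ follows by integrating Lemma~\ref{lem:crude}. The lower bound follows from Theorem~\ref{thm:blow} by approximating $h$ from below with smooth nonnegative functions supported in the interior.
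\end{remark}

\subsection{Approach to the proof}
Away from the maximizers of $S$, a Berry--Esseen bound suffices for the worst case. Near them, the allocation depends only on the first stage, and we use an Edgeworth expansion. For the average regret, we show that SANA asymptotically attains each inequality used in the lower bound. Rule~\eqref{eq:rule} becomes the optimal control in the limit.

\section{On the ideal allocation ratio}
At second order, the ideal allocation depends on which treatment is ahead. If $S'>0$, rule~\eqref{eq:rule} favors the trailing treatment. If $S'<0$, it favors the leader. The constant $C_2$ is zero exactly when $S'(\mu)h(\mu,\mu)$ vanishes identically, as for Gaussian outcomes.

For two Bernoulli treatments, the Neyman ratio at a tie is $1/2$, and
\[
C_2=\frac\kappa2\Big(\frac23\Big)^{4/3}\int_\M\{\mu(1-\mu)\}^{1/3}\,|1-2\mu|^{4/3}\,h(\mu,\mu)\dd\mu .
\]
Thus the balanced trial is second-order suboptimal for every smooth prior with $C_1>0$. Near the end of the trial, one should favor the trailing treatment when successes are rare, and the leader when they are common. If $1/2$ is interior to $\M$, SANA obtains this gain while staying within $\tO(T^{-3/2})$ of the minimax regret.

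\section{Conclusion}
We found the second term of the optimal Bayes regret for choosing between two treatments. It has order $T^{-5/3}$, and attaining it requires adaptation within the last $O(T^{2/3})$ rounds. One prior-free experiment attains it and is also asymptotically minimax. We have not found a closed form for $\kappa$, nor the $1/T$ term of the minimax regret when $S$ is maximized only at an endpoint.

\appendix

\section{Preliminaries for the proofs}
The symbols $\PP$ and $\E$ without subscripts refer to the tie $(\mu,\mu)$, and $S,w,\beta,\dots$ are evaluated at $\mu$. Estimates are uniform in $\mu$ and in the experiment, unless $\mu$ is said to be fixed. A quantity is \emph{negligible} if it is $O(T^{-n})$ for every $n$. Let $p_k$ be the $N(0,k)$ density, and put
\[
K=T^{2/3},\quad k_t=T-t+1,\quad s_T=(\log T)^{2/3},\quad a=\frac1{\sigma_1}+\frac1{\sigma_0},\quad \widehat e=2\widehat d-1 .
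\]
The score and the imbalance are
\[
X_t(\mu)=\sum_{i\le t}(2D_i-1)\frac{Y_i-\mu}{\sigma_{D_i}(\mu)},\qquad
J_t(\mu)=N_{1,t}+\frac{T-t}{2}-w(\mu)T .
\]
Given $\F_{t-1}$, the increment $X_t-X_{t-1}$ has one of two laws, with mean zero, variance one, third moment $g_{D_t}$ and exponential tails. The process $J$ is predictable, and $J_t-J_{t-1}=D_t-1/2$. Direct algebra gives $av=1/S$ and
\begin{equation}\label{eq:id}
X_t=a\Big\{\frac{N_{1,t}N_{0,t}}{t}\,\widehat\Delta_t+(N_{1,t}-wt)(\overline Y_t-\mu)\Big\}.
\end{equation}

Let $\good$ be the event that, for both $d$ and all $0\le t<t'\le T$,
\[
\Big|\sum_{t<i\le t'}\one\{D_i=d\}(Y_i-\mu)\Big|\le(\sqrt{t'-t}+\log T)\log T .
\]
Bernstein's inequality for martingales gives $\PP(\good^c)\le Ce^{-c\log^2T}$. On $\good$, for $\mu'-\mu=\tO(T^{-1/2})$,
\begin{equation}\label{eq:shift}
X_T(\mu')=X_T(\mu)-a(\mu'-\mu)J_T(\mu)+\tO(1).
\end{equation}
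The log-likelihood $\ell_t(\mu)$ of the tie after $t$ rounds satisfies
\begin{equation}\label{eq:score}
\ell_t'(\mu)=\sum_{i\le t}(Y_i-\mu)/\sigma_{D_i}^2(\mu).
\end{equation}

\subsection{Density estimates under adaptive allocation}
\begin{lemma}\label{lem:dens}
Fix an integer $n\ge0$. The following hold uniformly in $x\in\mathbb R$, $t\le T$ and $k\ge1$.

(a) $\E|p_k^{(n)}(X_t+x)|\le Ck^{-n/2}(t+k)^{-1/2}$. In particular, $\PP(|X_T-x|\le R)\le CR/\sqrt T$ for $R\ge1$.

(b) The process $p^{(n)}_{k_i}(X_i+x)$, $0\le i\le t$, is a martingale plus a predictable process whose expected total variation is at most $Ck_t^{-(n+1)/2}T^{-1/2}$.
\end{lemma}
\begin{proof}
The increments of $X$ share their first two conditional moments with $N(0,1)$. Taylor's formula therefore gives a deterministic measure $\Lambda$ of bounded mass such that
\begin{equation}\label{eq:lind}
\big|\E[F(X_i)\mid\F_{i-1}]-(F*p_1)(X_{i-1})\big|\le\int|F'''(X_{i-1}+y)|\,\Lambda(\mathrm dy).
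\end{equation}
Fix $k_\circ\ge2$. Let $M$ be the supremum of $\sqrt{t+k}\,\E p_k(X_t+x)$ over $t\le T$, $k\ge k_\circ$ and $x$. It is finite. Since $|p_k^{(n)}|\le|p_{k/2}^{(n)}|*p_{k/2}$ and $p_{k/2}\le\sqrt2\,p_k$,
\[
\E|p_k^{(n)}(X_t+x)|\le Ck^{-n/2}\sup_y\E p_k(X_t+y).
\]
Apply \eqref{eq:lind} with $F=p_{k+t-i}(\cdot+x)$ and sum over $i\le t$. This gives $M\le1+CMk_\circ^{-1/2}$, so $M\le2$ when $k_\circ$ is a large enough constant. For $1\le k<k_\circ$, use $p_k\le\sqrt{k_\circ}\,p_{k_\circ}$. This proves the first claim of (a), and the second follows with $k=R^2$. Part (b) follows by summing \eqref{eq:lind} with $F=p_{k_i}^{(n)}(\cdot+x)$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $f$ be an $\F_t$-measurable random $1$-Lipschitz function that vanishes outside $[-R,R]$, where $R\ge1$ is deterministic. Then
\[
|\E f(X_T)-\E(f*p_{k_t})(X_t)|\le CRT^{-1/2}\log T .
\]
\end{lemma}
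\begin{proof}
Sum \eqref{eq:lind} over $i>t$ with $F=f*p_{k_i}$. Since $|F'''|\le\one_{[-R,R]}*|p_{k_i}''|$, Lemma~\ref{lem:dens}(a) bounds the expected $i$th error by $CRk_i^{-1}T^{-1/2}$. Finally, $|f*p_1-f|(x)\le\int\one\{|x+y|\le R\}\Phi(-|y|)\dd y$, which has mean $O(RT^{-1/2})$ at $x=X_T$.
\end{proof}

\subsection{Expansion of the two-point testing error}
Define the gain and the penalty by
\[
G(\mu)=\sum_{t=0}^{T-1}\E\big[(J_{t+1}-J_t)\,p_{k_t}'(X_t)\big],\qquad
\Pi(\mu)=\E\big[(\widehat eX_T)_-\big],
\]
where $x_-=\max\{-x,0\}$. Lemma~\ref{lem:dens}(a) gives $|G|\le C$. Let $\alpha_\pm$ be the probability of a wrong recommendation under $\bmu(\mu,\pm u)$.

\begin{proposition}\label{prop:two}
Uniformly for $u=s/\sqrt T$ with $0<s\le s_T$ and for deterministic $x_0=O(T^{1/5})$,
\[
e^{ux_0}\alpha_++e^{-ux_0}\alpha_-\ge2\Phi(-s)+2ue^{-s^2/2}\Big\{(1+o(1))\Pi-\frac{S'}{3}G\Big\}+\tO\Big(\frac{1+x_0^2}{T}\Big).
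\]
Equality holds if $\PP((\widehat eX_T)_->T^{1/5})\le Ce^{-c\log^2T}$.
\end{proposition}
\begin{proof}
Put $\widetilde X_t=x_0+X_t-\frac{u^2}{6}\sum_{i\le t}g_{D_i}$. Expand the cumulant generating functions of the increments of $X$. The likelihood ratio of $\bmu(\mu,\pm u)$ to the tie, multiplied by $e^{\pm ux_0}$, is then $\exp\{\pm u\widetilde X_T-s^2/2+O(Tu^4)\}$. Hence
\begin{equation}\label{eq:split}
e^{ux_0}\alpha_++e^{-ux_0}\alpha_-=(1+\tO(T^{-1}))\,e^{-s^2/2}\,
\E\Big[e^{-u|\widetilde X_T|}+2\sinh\big(u(\widehat e\widetilde X_T)_-\big)\Big].
\end{equation}

\emph{The second term.} We have $|\widetilde X_T-X_T|\le b:=1+|x_0|+Cs^2$. Splitting at $|X_T|=b\log T$ and using Lemma~\ref{lem:dens}(a) gives
\[
\E(\widehat e\widetilde X_T)_-=(1+o(1))\Pi+\tO(b^2T^{-1/2}).
\]
For the inequality, use $\sinh y\ge y$. Under the additional condition, the argument of $\sinh$ is $o(1)$ outside an event of probability $Ce^{-c\log^2T}$. That event contributes negligibly by Cauchy--Schwarz, because $\E e^{2u|\widetilde X_T|}\le Ce^{Cs_T^2}$.

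\emph{The first term.} Let $f(x)=e^{-u|x|}$ and $V_t=f*p_{k_t}$. Then $|V_t|\le1$, $|V_t'|\le u$, and
\begin{equation}\label{eq:ode}
V_t''=u^2V_t-2up_{k_t},\qquad V_t^{(4)}=u^4V_t-2u^3p_{k_t}-2up_{k_t}''.
\end{equation}
Lemma~\ref{lem:dens}(a) holds for $\widetilde X$ up to a logarithmic factor. Indeed, $|\widetilde X_t-X_t-x_0|\le Cs^2$, and $\sup_{|y|\le R}|F(x+y)|\le|F(x)|+\int_{-R}^R|F'(x+y)|\dd y$.

Compare each increment of $\widetilde X$ with $N(0,1)$ by Taylor's formula with a fourth-order remainder. This gives
\[
\E V_t(\widetilde X_t)-\E V_{t-1}(\widetilde X_{t-1})
=\tfrac16\,\E\big[g_{D_t}(V_t'''-u^2V_t')(\widetilde X_{t-1})\big]+\rho_t,
\]
where $|\rho_t|\le C\sup_y\E\big[(|V_t^{(4)}|+u^2|V_t'''|+u^4|V_t''|)(\widetilde X_{t-1}+y)\big]$. By \eqref{eq:ode},
\[
\sum_t|\rho_t|=\tO(Tu^4+u^3\sqrt T+u/\sqrt T)=\tO(1/T),\qquad V_t'''-u^2V_t'=-2up_{k_t}' .
\]
Replacing $p_{k_t}'(\widetilde X_{t-1})$ by $p_{k_{t-1}}'(X_{t-1})$ costs $O(ubT^{-1/2}\log T)$ in total. Now write
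\[
g_{D_t}=(g_1+g_0)/2+2S'(J_t-J_{t-1}).
\]
Since $p_{T+1}'(0)=0$, Lemma~\ref{lem:dens}(b) gives $\sum_t|\E p_{k_t}'(X_t)|=O(T^{-1/2}\log T)$. So the constant part of $g_{D_t}$ contributes $\tO(1/T)$, and the other part contributes $-\frac23uS'G$.

At the initial time, $V_0$ is even and $\sup|V_0''|=\tO(1/T)$. Therefore $V_0(x_0)=2e^{s^2/2}\Phi(-s)+\tO(b^2/T)$. At the final time, $|V_T-f|\le u^2+Cup_1$, which has mean $\tO(1/T)$ at $\widetilde X_T$. Thus
\[
\E e^{-u|\widetilde X_T|}=2e^{s^2/2}\Phi(-s)-\tfrac23uS'G+\tO(b^2/T).
\]
Substitution in \eqref{eq:split} completes the proof.
\end{proof}

\section{Proof of the minimax lower bound (Theorem~\ref{thm:mlow})}
Take $u=s_*/\sqrt T$, $x_0=\overline g/2$, and any $\mu$ with $\bmu(\mu,\pm u)\in\M^2$. By \eqref{eq:chart}, the two absolute gaps are $Sue^{\pm ux_0}+O(u^3)$. Average the two regrets, and apply Proposition~\ref{prop:two} with $\Pi\ge0$ and $|G|\le C$. This gives
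\[
\sup_\bmu\Reg^\delta_\bmu\ge\frac{c_*S(\mu)}{\sqrt T}-\frac{C|S'(\mu)|}{T}-\tO(T^{-3/2}).
\]
An interior maximizer is an admissible choice of $\mu$ for large $T$, and it has $S'(\mu)=0$. In general, there is an admissible $\mu$ within $O(T^{-1/2})$ of a maximizer. \qed

\section{Proof of the Bayes lower bounds (Theorems~\ref{thm:blow} and~\ref{thm:early})}\label{app:bayes}
Consider an arbitrary sequence of experiments. Fix $\eps\in(0,1/4)$, recall that $t_0=T-\lceil K\log T\rceil$, and put
\[
t(\tau)=T-\lceil\tau K\rceil,\qquad t_1=t(\eps),\qquad k=k_{t_1},\qquad B=\{|J_{t_0}|>T^{4/5}\}.
\]
Terms $o(\cdot)$ and $\tO(\cdot)$ may depend on $\eps$ and on the constant $L$ introduced below. Constants written $C$ do not.

\subsection{Reduction to the diagonal}
Let $q(\mu)=S^2h(\mu,\mu)$, extended by zero, and let $\M_T=\{q>T^{-2/5}\}$. In the chart of Section~\ref{sec:model},
\[
|\mu_1-\mu_0|\dd H=|u|\,Q(\mu,u)\dd u\dd\mu,
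\]
where $Q\ge0$ is twice continuously differentiable and $Q(\mu,0)=q(\mu)$. Nonnegativity and Taylor's formula give $|q'|+|\partial_uQ(\mu,0)|\le C\sqrt q$. In particular,
\begin{equation}\label{eq:flat}
q(\mu')=(1+o(1))q(\mu)\quad\text{if }q(\mu)>T^{-2/5}/2\text{ and }\mu'-\mu=\tO(T^{-1/2}).
\end{equation}
Set $x_0=\partial_uQ(\mu,0)/q(\mu)$ on $\M_T$, and $x_0=0$ elsewhere. Then $qx_0^2\le C$, and $Q(\mu,\pm u)=qe^{\pm ux_0}+\tO(T^{-7/10})$ for $0<u\le s_T/\sqrt T$. Integrate Proposition~\ref{prop:two} over this range, using
\[
\int_0^\infty2s\Phi(-s)\dd s=\tfrac12,\qquad\int_0^\infty2s^2e^{-s^2/2}\dd s=\sqrt{2\pi}.
\]
Since $7/10>2/3$, we obtain
\begin{equation}\label{eq:red}
\mathcal R_T:=T^{5/3}\Big(\Reg^\delta_H-\frac{C_1}{T}\Big)\ge\sqrt{2\pi}\,T^{1/6}\int q\Big\{(1+o(1))\Pi-\frac{S'}{3}G\Big\}\dd\mu+o(1).
\end{equation}

\subsection{The gain and large imbalances}
Sum $G$ by parts, using Lemma~\ref{lem:dens}(b) with $n=1$.
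\begin{itemize}
\item On $[0,t_0]$, we have $|J_t|\le T$, so the error is $O(T^{1/2}/k_{t_0})=o(T^{-1/6})$.
\item On $[t_0,t_1]$, use the process $J_t-\one_BJ_{t_0}$, which has the same increments and is bounded by $2T^{4/5}$. The error is again $o(T^{-1/6})$.
\item By Lemma~\ref{lem:dens}(a), the terms with $t\ge t_1$ total at most $C\sqrt\eps\,T^{-1/6}$ in absolute value.
\end{itemize}
Hence
\begin{equation}\label{eq:gain}
\Big|G-\E\big[\one_BJ_{t_0}p_{k_{t_0}}'(X_{t_0})\big]-\E\big[(J_{t_1}-\one_BJ_{t_0})p_k'(X_{t_1})\big]\Big|\le(C\sqrt\eps+o(1))T^{-1/6}.
\end{equation}
The next lemma shows that the penalty absorbs all contributions from $B$.

\begin{lemma}\label{lem:large}
For $t\in\{t_0,t_1\}$,
\[
\int_{\M_T}q\,\E\Big[\one_B|J_{t_0}|\big\{|p_{k_t}'(X_t)|+K^{-1/2}p_{k_t}(X_t)\big\}\Big]\dd\mu\le o(1)\int q\Pi\dd\mu+o(T^{-1/6}).
\]
\end{lemma}
\begin{proof}
Up to negligible terms, we may restrict the expectation to $\good\cap\{|X_t|\le\sqrt{k_t}\log T\}$. There the braces are $\tO(T^{-1/3})p_{k_t}(X_t)$.

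Let $b=1/(\sqrt T\log T)$ and $\overline\Pi(\mu)=\Pi(\mu-b)+\Pi(\mu+b)$. By \eqref{eq:flat}, $\int_{\M_T}q\overline\Pi\le3\int q\Pi$. On $\good$, \eqref{eq:score} gives $|\ell_T(\mu\pm b)-\ell_T(\mu)|\le C$. If $X_T(\mu-b)$ and $X_T(\mu+b)$ have opposite signs, then $\widehat e$ disagrees with one of them. So \eqref{eq:shift} implies
\begin{equation}\label{eq:pibar}
\overline\Pi\ge c\,\E\big[\one_{B\cap\good}\big(ab|J_{t_0}|/2-|X_T|\big)_+\big].
\end{equation}

On the restricted event, $X_T=\tO(T^{1/3})$, which is $o(b|J_{t_0}|)$ if $|J_{t_0}|>T^{9/10}$. By \eqref{eq:pibar}, this range contributes at most $\tO(K^{-1})\overline\Pi/b=\tO(T^{-1/6})\overline\Pi$.

For the other range, let $\eta=T^{3/10}/\log^2T$ and apply Lemma~\ref{lem:local} to $f(x)=\one_B(\eta-|x|)_+$. On $|x|\le\sqrt{k_t}\log T$, we have $f*p_{k_t}=(1+o(1))\one_B\eta^2p_{k_t}$. So \eqref{eq:pibar} gives
\[
\eta^2\,\E[\one_Bp_{k_t}(X_t)]\le C\overline\Pi+\tO(\eta T^{-1/2}).
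\]
The range $|J_{t_0}|\le T^{9/10}$ therefore contributes $\tO(T^{-1/30})\overline\Pi+\tO(T^{-7/30})$.
\end{proof}

\subsection{The penalty}
Write $\overline Y=\overline Y_{t_1}$ and $\overline J=J_{t_1}(\overline Y)$. Define the $\F_{t_1}$-measurable events
\begin{align*}
A&=\big\{q(\overline Y)>T^{-2/5}/2,\ \ |\overline J|\le2T^{4/5},\ \ |\widehat\Delta_{t_1}|\le K^{-1}\log^2T\big\},\\
A_\mu&=A\cap\big\{|\mu-\overline Y|\le T^{-1/2}\log^2T\big\}.
\end{align*}
The event $A$ does not depend on $\mu$. By \eqref{eq:id} and \eqref{eq:flat},
\begin{equation}\label{eq:incl}
\good\cap B^c\cap\{|X_{t_1}|\le\sqrt k\log T\}\subset A_\mu\qquad(\mu\in\M_T).
\end{equation}
On $A_\mu$, both $J_{t_1}(\mu)$ and $J_T(\mu)$ are within $\eps K$ of $\overline J$. Equation \eqref{eq:id} also gives $X_{t_1}(\overline Y)=\tO(T^{1/3})$ and $X_{t_1}(\mu)-X_{t_1}(\overline Y)=\tO(T^{3/10})$. Hence $p_k(X_{t_1}(\mu))$ is constant in $\mu$ up to a factor $1+o(1)$.

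On $A$, both sample means are within $\tO(K^{-1})$ of $\overline Y$. Since $w/\sigma_1^2+(1-w)/\sigma_0^2=1/(\sigma_1\sigma_0)$, integrating \eqref{eq:score} gives
\begin{equation}\label{eq:laplace}
\ell_{t_1}(\mu)-\ell_{t_1}(\overline Y)=-\frac{T(\mu-\overline Y)^2}{2\sigma_1(\overline Y)\sigma_0(\overline Y)}+o(1)\qquad\text{on }A_\mu .
\end{equation}
Let $U\ge0$ be $\F_{t_1}$-measurable and free of $\mu$. Integrate over $\mu$ with the data held fixed, and use \eqref{eq:flat}, \eqref{eq:laplace} and $a^2\sigma_1\sigma_0=1/v$. This yields
\begin{equation}\label{eq:avg}
\int q\,\E\big[\one_{A_\mu}Ua^2(\overline Y-\mu)^2p_k(X_{t_1})\big]\dd\mu
=(1+o(1))\int\frac{q}{vT}\,\E\big[\one_{A_\mu}Up_k(X_{t_1})\big]\dd\mu .
\end{equation}

\begin{lemma}\label{lem:pen}
We have
\[
\int q\Pi\dd\mu\ge(1-o(1))\int_{\M_T}\frac{q}{2vT}\,\E\big[\one_{B^c}(|J_{t_1}|-2\eps K)_+^2\,p_k(X_{t_1})\big]\dd\mu-o(T^{-1/6}).
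\]
\end{lemma}
\begin{proof}
With the data held fixed, the reflection $\mu'=2\overline Y-\mu$ preserves Lebesgue measure. On $A_\mu\cap\good$, it changes $q(\mu)e^{\ell_T(\mu)}$ by a factor $1+o(1)$. This follows from \eqref{eq:flat} and \eqref{eq:laplace}, because the rounds after $t_1$ contribute only $\tO(\sqrt{K/T})$ to $\ell_T(\mu')-\ell_T(\mu)$.

Let $\iota$ be the sign of $(\overline Y-\mu)\overline J$, and put
\[
\eta=\one_{A_\mu}\big(a|\overline Y-\mu|\,(|\overline J|-\eps K)-T^{1/10}\big)_+=\tO(T^{3/10}).
\]
If $\eta>0$ and $\good$ holds, \eqref{eq:shift} gives $\iota\{X_T(\mu)-X_T(\mu')\}\ge2\eta$. So, for either value of $\widehat e$,
\[
(\widehat eX_T(\mu))_-+(\widehat eX_T(\mu'))_-\ge\big(\eta-|X_T(\mu)-\iota\eta|\big)_+ .
\]
The right side is an $\F_{t_1}$-measurable $1$-Lipschitz function of $X_T(\mu)$ with integral $\eta^2$. Symmetrizing under the reflection and applying Lemma~\ref{lem:local} gives
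\[
\int q\Pi\dd\mu\ge\frac{1-o(1)}{2}\int q\,\E[\eta^2p_k(X_{t_1})]\dd\mu-\tO(T^{-1/5}).
\]
Remove the term $T^{1/10}$ by the inequality $(x-y)_+^2\ge(1-1/\log T)x^2-y^2\log T$ for $x,y\ge0$. Then apply \eqref{eq:avg} with $U=(|\overline J|-\eps K)_+^2$, followed by \eqref{eq:incl}.
\end{proof}

\subsection{The limiting control problem}
Let $\PP^*$ be the probability measure whose density with respect to $\PP$ is proportional to $p_k(X_{t_1})$. Fix $L\ge1$. For $\eps\le\tau\le L$, put
\[
j_\tau=J_{t(\tau)}/K,\qquad z_\tau=\sqrt K\,X_{t(\tau)}/k_{t(\tau)} .
\]
Here $\tau$ is the remaining time, so the filtration grows as $\tau$ decreases.

\begin{lemma}\label{lem:tilt}
(a) We have $\sqrt{2\pi T}\,\E p_k(X_{t_1})\to1$, $\E^*z_\eps^2\to1/\eps$, and $\E^*z_\eps^4\le C/\eps^2$.

(b) Uniformly in $\lambda>0$,
\[
\PP^*\Big(\max_{t\le t(L)}\sqrt K|X_t|/k_t\ge\lambda\Big)\le Ce^{-L\lambda^2/2}+\tO(T^{-1/3}).
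\]

(c) Fix $\mu$, and regard $j_L$ as an element of $[-\infty,\infty]$. The laws of $(j_L,\,j-j_L,\,z)$ under $\PP^*$ are tight. In every limit, $j-j_L$ is $\frac12$-Lipschitz, and $z$ is a continuous martingale in the joint filtration, with quadratic variation $1/\tau-1/L$ and $\E z_\tau^2=1/\tau$. Any further $\F_{t(L)}$-measurable variable with values in $[-\infty,\infty]$ may be included in the initial state.
\end{lemma}
\begin{proof}
(a) Use Lemma~\ref{lem:dens} together with $(x/k)^2p_k=p_k''+p_k/k$ and $x^4p_k\le Ck^2p_{2k}$.

(b) Let $b=\lambda L\sqrt K$. If $t\le t(L)$ and $\sqrt KX_t/k_t\ge\lambda$, then
\[
p_{k_t}(X_t)\le e^{-L\lambda^2/2}p_{k_t}(X_t-b).
\]
Stop at the first such $t$, and apply Lemma~\ref{lem:dens}(b) to both processes on $[0,t_1]$. The expectation of $p_k(X_{t_1})$ on the event of stopping is at most $e^{-L\lambda^2/2}p_{T+1}(b)+Ck^{-1/2}T^{-1/2}$. The lower tail is symmetric. Now divide by $\E p_k(X_{t_1})$.

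(c) Condition $\PP$ on $\{|z_L|\le M\}$. This event belongs to $\F_{t(L)}$ and has probability $O(T^{-1/6})$ by Lemma~\ref{lem:dens}(a). The later increments of $X$ have conditional variance one and bounded fourth moments. So, along subsequences, $x_\tau=X_{t(\tau)}/\sqrt K$ converges jointly with $(j_L,j-j_L)$ and any further initial variable. In the limit, $x_\tau$ and $x_\tau^2+\tau$ are continuous martingales in the joint filtration. Hence $x$ is a Brownian motion in that filtration.

On $\{|z_L|\le M\}$, the density of $\PP^*$ relative to this conditional law is a bounded constant times $p_{k/K}(x_\eps)$, and $p_{k/K}\to p_\eps$ uniformly. By Girsanov's theorem, weighting by $p_\eps(x_\eps)$ gives $x$ the drift $-x_\tau/\tau$ per unit of elapsed time. Thus $z_\tau=x_\tau/\tau$ is a martingale with the stated quadratic variation. Part (b) allows $M\to\infty$, and part (a) gives the second moments.
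\end{proof}

For a real number $\gamma$, define
\[
I(\gamma,\eps,L)=\int_\eps^L\E\sup_{\tau\le\tau'\le L}\Big\{|\gamma|\big(W(1/\tau)-W(1/\tau')\big)-\frac{\tau'-\tau}{2}\Big\}\dd\tau .
\]
By Brownian scaling and monotone convergence, $I(\gamma,\eps,L)\uparrow\kappa|\gamma|^{4/3}$ as $\eps\downarrow0$ and $L\uparrow\infty$. The integrand in \eqref{eq:kappa} is positive. Dropping the drift bounds it by $\sqrt{2/(\pi\tau)}$, and the inequality $\tau'-\tau\ge\tau^2(1/\tau-1/\tau')$ bounds it by $\tau^{-2}$. This proves $0<\kappa<3$.

\begin{lemma}\label{lem:control}
In every limit of Lemma~\ref{lem:tilt}(c), the process $y=j+\gamma z$ satisfies
\[
\int_\eps^L\E|y_\tau|\dd\tau\ge I(\gamma,\eps,L),\qquad
\E y_\eps^2\ge\gamma^2\Big(\frac1\eps-\frac1L\Big)-I(\gamma,\eps,L).
\]
\end{lemma}
\begin{proof}
Let $\widetilde z=\int\operatorname{sgn}(\gamma y)\dd z$, with $\operatorname{sgn}0=1$. By L\'evy's characterization, $\widetilde z$ has the increments of $W(1/\tau)$. Tanaka's formula and the Lipschitz bound on $j$ give
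\[
|y_\tau|\ge R_\tau:=\sup_{\tau\le\tau'\le L}\big\{|\gamma|(\widetilde z_\tau-\widetilde z_{\tau'})-(\tau'-\tau)/2\big\}.
\]
This is trivial if $\gamma=0$ or $|j_L|=\infty$. It proves the first claim. The process $R$ is the reflection at zero of $|\gamma|\widetilde z_\tau-(L-\tau)/2$. It\^o's formula gives $\E R_\eps^2=\gamma^2(1/\eps-1/L)-\int_\eps^L\E R_\tau\dd\tau$, which proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:blow}}
Insert \eqref{eq:gain} into \eqref{eq:red}. The gain from $\mu\notin\M_T$ is $o(1)$ because $|G|\le C$. Lemma~\ref{lem:large} removes the terms on $B$ at the cost of an $o(1)$ fraction of the penalty. At the same cost, it lets us add a multiple of $\int_{\M_T}q\,\PP^*(B)\log T\dd\mu$, because
\[
T^{1/6}\,\E\big[\one_B|J_{t_0}|K^{-1/2}p_k(X_{t_1})\big]\ge cT^{2/15}\,\PP^*(B).
\]
Next apply Lemma~\ref{lem:pen}, the identity $p_k'(x)=-xp_k(x)/k$, and the inequality $(|j|-2\eps)_+^2\ge(1-\eps)j^2-4\eps$. With $\gamma=\beta/(1-2\eps)$, the result is
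\begin{equation}\label{eq:final}
\mathcal R_T\ge(1-2\eps)\int_{\M_T}(1+o(1))\frac{q}{2v}\,\Psi_T\dd\mu-C\sqrt\eps-o(1),
\end{equation}
where
\[
\Psi_T(\mu)=\E^*\big[\one_{B^c}\{(j_\eps+\gamma z_\eps)^2-\gamma^2z_\eps^2\}\big]+\PP^*(B)\log T\ \ge\ -C/\eps .
\]
Fix $\mu$. Along any subsequence on which $\Psi_T$ is bounded, $\PP^*(B)\to0$. Passing to a weak limit and using Lemmas~\ref{lem:tilt} and~\ref{lem:control} gives
\begin{equation}\label{eq:point}
\liminf_T\Psi_T\ge\E y_\eps^2-\gamma^2/\eps\ge-\gamma^2/L-\kappa|\gamma|^{4/3}.
\end{equation}
Let $L\to\infty$, apply Fatou's lemma in \eqref{eq:final}, and let $\eps\to0$. We obtain
\[
\liminf_T\mathcal R_T\ge-\kappa\int\frac{q}{2v}|\beta|^{4/3}\dd\mu=-C_2 .
\]
The sequence of experiments was arbitrary, so this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:early}}
Include $\widetilde\jmath=(\widetilde N_T-wT)/K$ in the initial state of the weak limit. Since $\PP^*\le C\eps^{-1/2}T^{1/6}\,\PP$, early commitment gives $|j_\eps-\widetilde\jmath|\le\eps$ in the limit. We may assume that $\E y_\eps^2<\infty$. Then $\widetilde\jmath$ is square integrable and orthogonal to $z_\eps-z_L$. Consequently,
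\[
\E y_\eps^2-\frac{\gamma^2}{\eps}
=\E[j_\eps^2+2\gamma j_\eps z_L]+2\gamma\,\E[(j_\eps-\widetilde\jmath)(z_\eps-z_L)]
\ge-\frac{\gamma^2}{L}-2|\gamma|\sqrt\eps .
\]
Use this in place of the last bound in \eqref{eq:point}. The same passage to the limit gives $\liminf_T\mathcal R_T\ge0$. \qed

\section{Preliminary for the proofs of the upper bounds}
From now on, the experiment is $\sana$.

\begin{lemma}\label{lem:crude}
If $\bmu=\bmu(\mu,s/\sqrt T)\in\M^2$ with $0<|s|\le s_T$, the probability of a wrong recommendation is $\Phi(-|s|)+\tO(T^{-1/6})$. At all other $\bmu\in\M^2$, the regret is uniformly negligible.
\end{lemma}
\begin{proof}
Realize the outcomes as successive entries of two independent i.i.d.\ sequences.

In the first case, outside an event of negligible probability, $\widetilde\mu-\mu=\tO(T^{-1/2})$ and $N_{1,T}=wT+\tO(K)$. By Bernstein's inequality, the statistic of the choice phase is then within $\tO(T^{-2/3})$ of the difference of sample means with the fixed sizes $\lfloor wT\rfloor$ and $T-\lfloor wT\rfloor$. The Berry--Esseen theorem and \eqref{eq:chart} give the claim.

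In the second case, the gap is either zero or at least $cs_T/\sqrt T$. Each treatment is assigned at least $m$ times. Bernstein's inequality and a union bound over the sample sizes bound the error probability by $CTe^{-cs_T^2}$.
\end{proof}

\section{Proof of the worst-case upper bound (Theorem~\ref{thm:mup})}
By Lemma~\ref{lem:crude}, it suffices to consider $\bmu=\bmu(\mu,u)$ with $u=s/\sqrt T$, $|s|\le s_T$ and $\mu\in\M$. In this section, expectations are under $\bmu$. If $S(\mu)\le(1-T^{-1/8}/2)\overline S$, the same lemma bounds the regret by $c_*\overline S/\sqrt T$ for large $T$.

Suppose now that $S(\mu)>(1-T^{-1/8}/2)\overline S$. Outside an event of negligible probability, $\widehat\beta=0$ and $\widetilde\mu=\overline Y_{2m}=\mu+\tO(T^{-1/2})$. The whole allocation is then determined by the first stage, and
\begin{equation}\label{eq:count}
N_{1,T}=wT+Tw'(\mu)(\widetilde\mu-\mu)+\tO(1).
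\end{equation}

\emph{Conditional expansion.} Let $U_d$ be the first-stage sum for treatment $d$, centered at its mean. Put $\nu_d=\sigma_d^2(\mu_d)$ and $\Delta=\mu_1-\mu_0+\chi(\mu)/T$. For $n=wT+\tO(\sqrt T)$, define
\[
\omega^2=\frac{\nu_1(n-m)}{n^2}+\frac{\nu_0(T-n-m)}{(T-n)^2},\qquad
x(U,n)=-\frac1\omega\Big(\Delta+\frac{U_1}{n}-\frac{U_0}{T-n}\Big).
\]
Given the first stage, and with final count $n$, the probability of recommending $0$ is
\begin{equation}\label{eq:edge}
\Phi(x)+\lambda_TT^{-1/2}(1-x^2)\phi(x)+\tO(1/T),
\end{equation}
where $\lambda_T$ is bounded and does not depend on $U$ or $n$.

This is the one-term Edgeworth expansion for an independent sum, and it needs no nonlattice condition here. Indeed, the usual expansion of the standardized characteristic function holds at frequencies $|\xi|\le c\sqrt T$. At higher frequencies, the perturbation $\zeta$ supplies a factor $\exp(-c\xi^2\log^2T/T)$, which makes the inversion integral negligible. The perturbation changes the variance only by a factor $1+\tO(1/T)$.

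Substitute \eqref{eq:count} into \eqref{eq:edge}, and expand in $n$. Both $T\partial_nx$ and $T^2\partial_n^2x$ are $\tO(1)$ outside an event of negligible probability. Hence
\begin{equation}\label{eq:twoterms}
\PP_\bmu(\widehat d=0)=P_0+Tw'\,\partial_n\E\big[(\overline Y_{2m}-\mu)\Phi(x(U,n))\big]\Big|_{n=wT}+\tO(1/T).
\end{equation}
Here $P_0$ is the probability of recommending $0$ with the fixed count $\lfloor wT\rfloor$ and with $\chi$ evaluated at $\mu$. With that count, the standardized third cumulant is $\overline g/\sqrt T+\tO(1/T)$. By \eqref{eq:chart}, the standardized gap is $s+\tO(1/T)$. The unconditional Edgeworth expansion therefore gives
\[
P_0=\Phi(-s)-\frac{\phi(s)}{\sqrt T}\Big\{\frac\chi S+\frac{\overline g(s^2-1)}{6}\Big\}+\tO(1/T).
\]

\emph{Effect of estimating the ratio.} The second term of \eqref{eq:twoterms} is $T^{-1/2}$ times the mean of a smooth function of $U/\sqrt T$. The third derivatives of this function grow polynomially, with $\tO(1)$ coefficients. By Lindeberg's replacement, we may take $U_d\sim N(0,m\nu_d)$ at a cost of $\tO(1/T)$. Put $\Omega^2=\nu_1/n+\nu_0/(T-n)$. Gaussian integration by parts evaluates the expectation in \eqref{eq:twoterms} as
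\[
\Big(\frac{\mu_1+\mu_0}{2}-\mu\Big)\Phi(-\Delta/\Omega)-\frac{1}{2\Omega}\Big(\frac{\nu_1}{n}-\frac{\nu_0}{T-n}\Big)\phi(\Delta/\Omega).
\]
The first factor is $O(u)$, and $T\partial_n\log\Omega=O(u)$ at $n=wT$. So the second term of \eqref{eq:twoterms} is $Sw'\phi(s)/\sqrt T+\tO(1/T)$. By the definition of $\chi$,
\[
\PP_\bmu(\widehat d=0)=\Phi(-s)-\frac{\overline g\,(s^2+2s_*^2)\phi(s)}{6\sqrt T}+\tO(1/T).
\]

\emph{Maximization.} Multiplying the error probability by the gap in \eqref{eq:chart} gives
\[
\frac{\sqrt T}{S}\,\Reg^\sana_\bmu=|s|\Phi(-|s|)+\frac{\operatorname{sgn}(s)\,\overline g}{\sqrt T}\,\varrho(|s|)+\tO(1/T),
\]
where $\varrho(s)=\frac s6\{3s\Phi(-s)-(s^2+2s_*^2)\phi(s)\}$. The function $\varrho$ is bounded and Lipschitz on $[0,\infty)$. It vanishes at $s_*$, because $\Phi(-s_*)=s_*\phi(s_*)$.

The second derivative of $s\Phi(-s)$ is $(s^2-2)\phi(s)$, so its maximum is unique and nondegenerate. With $b=\min\{1,||s|-s_*|\}$, the right side is thus at most
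\[
c_*-cb^2+Cb/\sqrt T+\tO(1/T)\le c_*+\tO(1/T).
\]
Since $S\le\overline S$, the theorem follows. \qed

\section{Proof of the average upper bound (Theorem~\ref{thm:bup})}
We return to the tie and to the notation of Appendix~\ref{app:bayes}, and we add the condition $|\zeta|\le\log T$ to $\good$. On $\good$, we have $J_{t_0}=\tO(\sqrt T)$ and $|J_t|\le K\log T$ for $t\ge t_0$. In particular, $\PP(B)$ is negligible. Also, $\overline Y_T-\overline Y=\tO(T^{-2/3})$ on $\good$. By \eqref{eq:id}, on this event $\widehat e$ is the sign of $X_T-\vartheta$, where
\begin{equation}\label{eq:thr}
\vartheta=a(\overline Y-\mu)J_T+\tO(1)=\tO(T^{1/6}).
\end{equation}
So equality holds in Proposition~\ref{prop:two}. By Lemma~\ref{lem:crude}, equality also holds in \eqref{eq:red}.

\emph{The penalty.} By \eqref{eq:thr}, on $\good$ both $0$ and $\vartheta$ lie in an $\F_{t_1}$-measurable interval of length at most
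\[
\eta=a|\overline Y-\mu|\,(|\overline J|+\eps K)+T^{1/10}=\tO(T^{1/6}).
\]
Let $f(x)=|x|$ on this interval, and let $f$ fall to zero outside it with slope $\log T$. Set $f=0$ if $\overline Y\notin\M'$ or $\eta>T^{1/5}$. Then $\int f\le(1+1/\log T)\eta^2/2$, and $(\widehat eX_T)_-\le f(X_T)$ on $\good$. Lemma~\ref{lem:local}, applied to $f/\log T$, gives
\[
\Pi\le\frac{1+o(1)}{2}\,\E\big[\one_\good\,\eta^2p_k(X_{t_1})\big]+\tO(T^{-3/10}).
\]
In particular, $\Pi=\tO(T^{-1/6})$, so the set $\M\setminus\M_T$ contributes $o(1)$ to \eqref{eq:red}. On $\M_T$, apply \eqref{eq:incl} and then \eqref{eq:avg} with $U=(|\overline J|+\eps K)^2$. Together with \eqref{eq:gain}, this gives
\begin{equation}\label{eq:upper}
\mathcal R_T\le\int\frac{q}{2v}\,\E^*\Big[(1+o(1))(|j_\eps|+2\eps)^2+(2\beta+o(1))j_\eps z_\eps\Big]\dd\mu+C\sqrt\eps+o(1).
\end{equation}

\emph{Moment bounds.} Rule~\eqref{eq:rule} moves $J_t$ by $1/2$ in the direction of
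\[
\widehat J_t=(\widehat w-w)T-\frac{\widehat\beta\,T^2\,\widehat\Delta_t}{S(\widetilde\mu)k_t}.
\]
By \eqref{eq:id}, on $\good$ and uniformly for $t_0\le t\le t_1$,
\begin{equation}\label{eq:target}
\widehat J_t/K=-(\widehat\beta+o(1))\sqrt K\,X_t/k_t+o(1).
\end{equation}
Since $|J_{t+1}|\le\max\{|J_t|,|\widehat J_t|+1/2\}$, on $\good$ we have
\[
|j_L|\le\min\Big\{\log T,\ C\max_{t\le t(L)}\sqrt K|X_t|/k_t+o(1)\Big\}.
\]
Lemma~\ref{lem:tilt}(b) now gives $\E^*j_L^4\le C/L^2+o(1)$, uniformly in $\mu$. Since $|j_\eps|\le|j_1|+1$, we also have $\E^*j_\eps^4\le C+o(1)$. These bounds justify passing to weak limits inside \eqref{eq:upper} and applying the reverse Fatou lemma in $\mu$. They also let us replace $(|j_\eps|+2\eps)^2$ by $j_\eps^2$ at a cost of $C\eps$.

\emph{The limit.} Fix $\mu$ in the interior of $\M$. On $\good$, we have $\widehat\beta\to\beta$. Indeed, if $S(\mu)<\overline S$, the indicator in $\widehat\beta$ is eventually one. If $S(\mu)=\overline S$, then $\beta(\mu)=0$ and $|\widehat\beta|\le|\beta(\widetilde\mu)|\to0$.

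Take any weak limit from Lemma~\ref{lem:tilt}(c), and put $y=j+\beta z$. By \eqref{eq:target} and Skorokhod's representation, $j$ has velocity $-\frac12\operatorname{sgn}(y)$ in elapsed time wherever $y\ne0$. It\^o's formula and Lemma~\ref{lem:control} give
\[
\E[j_\eps^2+2\beta j_\eps z_\eps]=\E y_\eps^2-\frac{\beta^2}{\eps}
=\E y_L^2-\frac{\beta^2}{L}-\int_\eps^L\E|y_\tau|\dd\tau\le\frac CL-I(\beta,\eps,L).
\]
Therefore
\[
\limsup_T\mathcal R_T\le-\int\frac{q}{2v}\,I(\beta,\eps,L)\dd\mu+\frac CL+C\sqrt\eps .
\]
Letting $\eps\downarrow0$ and $L\uparrow\infty$ gives $\limsup_T\mathcal R_T\le-C_2$ by monotone convergence. \qed

\end{document}
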